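\documentclass[leqno,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|_{q,\alpha,\beta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\allowdisplaybreaks

\title{Beyond the stadium norm:\\
which $L^q$ norms of polynomials are\\ second-order cone representable}
\author{Claude}
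\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The stadium norm of Bauschke, Koch and Phan is twice the $L^1$ norm of a
polynomial of degree one, and it has an exact description by second-order
cones. We determine how far this property extends. For real $q\geq1$ and
$d\geq1$, the $L^q[0,1]$ norm on polynomials of degree at most $d$ is
second-order cone representable if and only if $q$ is an integer greater than
one, or $q=1$ and $d\leq2$, or $d=1$ and $q$ is rational. The answer is the
same when the positive and negative parts carry different positive weights.
Thus the $L^3$ norm is representable in every degree, although its unit sphere
is not $C^4$, while the $L^1$ norm of cubics is not representable. For a road
with positive width and sloped sides, the exact earth volume is representable
precisely up to degree two. Our representations for integers $q\geq2$ come
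from a compactness argument, without a size estimate. For $d\geq4$, we show
that their size must tend to infinity with the ratio of the weights.
\end{abstract}

\setlength{\parskip}{6pt}

\section{Introduction}

\subsection{The earthwork functional}

Fix an integer $d\geq1$, and let
\begin{equation}
\boxed{\;\PP_d=\{p\in\RR[t]\mid \deg p\leq d\}.\;}
\end{equation}
We think of $p\in\PP_d$ as the height of a road above the ground between two
consecutive stations, placed at $t=0$ and $t=1$. If the cross-section of the
earthwork at height $h$ has area $\varphi(h)$, then the volume to be moved is
\begin{equation}
\boxed{\;V_\varphi(p)=\int_0^1\varphi\big(p(t)\big)\,dt.\;}
\end{equation}
Write $h_\pm=\max\{\pm h,0\}$. For a road of width $w$ on ground that is level
across the road, the cross-section is a trapezoid, and
\begin{equation}\label{e:trapezoid}
\varphi(h)=w|h|+\alpha h_+^2+\beta h_-^2,
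\end{equation}
where $\alpha>0$ and $\beta>0$ describe the side slopes of fill and cut. This
leads to the functions
\begin{equation}\label{e:norm}
\boxed{\;\nrm{p}=\Big(\int_0^1\big(\alpha p_+^q+\beta p_-^q\big)\,dt\Big)^{1/q},
\qquad 1\leq q<\infty,\quad \alpha>0,\quad\beta>0.\;}
\end{equation}
We call them norms, although they are symmetric only when $\alpha=\beta$.

Bauschke, Koch and Phan \cite{BKP} treat the case $d=q=1$. Their
\emph{stadium norm} of $(x_1,x_2)$ equals $2\int_0^1|(1-t)x_1+tx_2|\,dt$. They
compute its proximity operator, and they find that its dual norm is
\begin{equation}\label{e:dual}
\tfrac12|x_1-x_2|+\tfrac1{\sqrt2}\|(x_1,x_2)\|.
\end{equation}
Formula \eqref{e:dual} has a consequence that does not depend on any
algorithm: the exact area can be minimized by a finite second-order cone
program. It is this consequence whose limits we study.

A convex set has a \emph{lift of type} $(M,s)$ if it is an affine image of a
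set defined by linear equations and by $M$ real linear matrix inequalities,
each of size at most $s$. It is \emph{second-order cone representable}
(\emph{SOC representable}) if it has a lift of type $(M,2)$ for some $M$; see
\cite[Proposition~7]{Averkov} for the equivalence with the usual definition.
For a convex function, these terms refer to the epigraph. Sums and affine
substitutions preserve SOC representability (see, e.g., \cite{BTN}).

\subsection{Objective and outline of this paper}

We determine all parameters for which \eqref{e:norm} is SOC representable on
$\PP_d$. By Theorem~\ref{t:main}, this happens exactly when
\begin{equation}\label{e:answer}
\boxed{\;q\in\{2,3,4,\ldots\},\quad\text{or}\quad q=1\text{ and }d\leq2,
\quad\text{or}\quad d=1\text{ and }q\in\mathbb{Q}.\;}
\end{equation}

Some cases follow from earlier work. If $q$ is even and $\alpha=\beta$, then
Gaussian quadrature turns \eqref{e:norm} into an $\ell^q$ norm. The case $d=1$
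is governed by Scheiderer's theorem that closed convex semialgebraic subsets
of the plane are SOC representable \cite[Theorem~0.1]{Sch21}. For $q=1$, the
dual ball belongs to Markov's moment problem (see \cite{KN} and \cite{HH}),
and the obstructions of Fawzi \cite{Fawzi} and Averkov \cite{Averkov} for
nonnegative polynomials rule out $d\geq4$. Semidefinite approximations of the
$L^1$ norm appear in \cite{FL}, and a convex road model with approximated
volumes appears in \cite{SHL}.

Our main contribution is the first alternative in \eqref{e:answer}, for odd
$q$ or unequal weights. Semialgebraicity alone does not guarantee a lift
\cite{Sch18}. The closest general results concern convex bodies with smooth
algebraic boundary of positive curvature: Helton and Nie \cite{HN} obtained
semidefinite lifts, and Scheiderer obtained SOC lifts when the boundary is
Nash-smooth (announced in \cite{Sch21}; see \cite{Sch25}). These results do
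not apply here, since our unit spheres have only finitely many derivatives
(Remark~\ref{r:nonsmooth}). Singularities arise where roots of $p$ collide or
reach a station. We show that they can be removed one multiplicity at a time.

Sections~\ref{s:kernels} and~\ref{s:tame} develop the tools; the key step is
Proposition~\ref{p:removal}. The representations are obtained in
Section~\ref{s:upper}. Section~\ref{s:lower} contains the lower bounds,
including the one for cubics. In Section~\ref{s:summary}, we collect the
results and return to road design.

\subsection{Notation}

The symbol $\|\cdot\|$ without subscripts is the Euclidean norm, and $\PP_d$
is identified with $\RR^{d+1}$ through coefficients. The function
$\iota_\Omega$ is $0$ on $\Omega$ and $+\infty$ elsewhere. A \emph{kernel} on
a set $U$ is a real function of $(x,y)\in U\times U$. A function $u$ on $U$
gives three kernels,
\begin{equation}
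u=u(x),\qquad \bar u=u(y),\qquad \Delta u=u-\bar u.
\end{equation}
In particular, $\Delta x=x-y$. The \emph{Bregman kernel} of a $C^1$ function
$f$ is
\begin{equation}
D_f(x,y)=f(x)-f(y)-\scal{\nabla f(y)}{x-y}.
\end{equation}
For standard facts on semialgebraic sets and functions, see \cite{BCR}.

\section{Lifts and kernels}\label{s:kernels}

\subsection{Lifts and factorizations}

A kernel on $U$ has \emph{type} $(M,s)$ if it can be written as
\begin{equation}\label{e:fact}
\sum_{j=1}^M\tr\big(A_j(x)B_j(y)\big)
\end{equation}
with positive semidefinite matrices $A_j(x)$ and $B_j(y)$ of size at most $s$.
No regularity of the maps $A_j$ and $B_j$ is required. We use the
factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT} in the
following form.

\begin{lemma}[lifts and factorizations]\label{l:gpt}\
\begin{enumerate}
\item Let $a,b\colon U\to\RR^n$, and suppose that $\scal{a(x)}{b(y)}$ has type
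$(M,s)$. Then there is a convex cone $C\supseteq a(U)$ with a lift of type
$(M,s)$ such that $\scal{v}{b(y)}\geq0$ for all $v\in C$ and $y\in U$.
\item Suppose that $C$ has a lift of type $(M,s)$. For $x,y\in U$, let
$v_x\in C$ and let $\ell_y$ be an affine function that is nonnegative on $C$.
Then $\ell_y(v_x)$ has type $(M+1,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Take a factorization \eqref{e:fact}. Let $C$ consist of those $v$ for
which there are positive semidefinite $A_1,\ldots,A_M$ with
$\scal{v}{b(y)}=\sum_j\tr(A_jB_j(y))$ for every $y\in U$. These equations
define a linear subspace in the variables $(v,A_1,\ldots,A_M)$, so $C$ is as
required.

(ii): Let $C$ be the image under $\pi$ of a system with variable $z$ and
matrices $A_j(z)$. Restrict each $A_j$ to the smallest face of the semidefinite
cone that contains its feasible values, adding the corresponding linear
equations. The system is then strictly feasible. Conic duality gives
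$c(y)\geq0$ and positive semidefinite $B_j(y)$ such that
$\ell_y(\pi z)=c(y)+\sum_j\tr(A_j(z)B_j(y))$ for all feasible $z$. Now evaluate
at a preimage of $v_x$.
\end{proof}

\subsection{A calculus of kernels}

We need three classes of kernels on $U$:

\begin{center}
\begin{tabular}{c|l}
Class & Members\\ \hline
$\CC(U)$ & kernels of type $(M,2)$ for some $M$\\
$\NN(U)$ & finite sums of products $a(x)b(y)$ with $a,b\geq0$\\
$\BB(U)$ & finite sums of products $a(x)b(y)$ with $a,b$ bounded
\end{tabular}
\end{center}

The class $\CC=\CC(U)$ is a convex cone. It contains $\NN$, and it is stable
under multiplication by $\NN$. It contains $(\Delta u)^2$ for every function
$u$, because $\Delta u=\scal{(u,1)}{(1,-\bar u)}$. It is preserved when one map
is substituted in both arguments, and in particular by restriction. We write
\begin{subequations}
\begin{align}
K\preceq L\quad&\text{if}\quad L-K\in\CC;\\
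|K|\preceq L\quad&\text{if}\quad L-K\in\CC\text{ and }L+K\in\CC;\\
K\lesssim L\quad&\text{if}\quad |K|\preceq\gamma L
\text{ for some constant }\gamma>0.
\end{align}
\end{subequations}
These relations imply the corresponding pointwise inequalities, but they are
stronger. Both $\preceq$ and $\lesssim$ are transitive.

The next lemma is a version of \cite[Proposition~3.5]{Sch21}.

\begin{lemma}[uniformly positive kernels]\label{l:positive}
Let $a\colon U_1\to\RR^n$ and $b\colon U_2\to\RR^n$ be bounded, and suppose
that $H(x,y)=\scal{a(x)}{b(y)}$ has a positive infimum on $U_1\times U_2$.
Then $H$ is a finite sum of products of nonnegative functions of $x$ and of
$y$.
\end{lemma}

\begin{proof}
Cover $a(U_1)$ by finitely many cubes, each meeting $a(U_1)$. If the cubes are
small enough, then each of their vertices $v$ satisfies $\scal{v}{b(y)}\geq0$
on $U_2$. Write $a(x)=\sum_v\theta_v(x)v$ as a convex combination of vertices.
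Then $H=\sum_v\theta_v(x)\scal{v}{b(y)}$.
\end{proof}

\begin{lemma}[rules of calculation]\label{l:rules}
Let $u$ and $v$ be functions on $U$, and let $\eta>0$.
\begin{enumerate}
\item If $|K|\preceq L$, $H\in\BB$, and $\sup|H|<\eta$, then
$|HK|\preceq\eta L$.
\item If $W\in\NN$, then
$|2W\Delta u\,\Delta v|\preceq\eta W(\Delta u)^2+\eta^{-1}W(\Delta v)^2$.
\item $(\Delta|u|)^2\preceq(\Delta u)^2$.
\item Let $u\geq0$, and let $k\geq1$ be an integer. Then $(\Delta(u^k))^2$ is a
combination, with positive integer coefficients, of all the kernels
$W(\Delta u)^2$ in which $W$ is a monomial of degree $2k-2$ in $u,\bar u$.
Each of these satisfies $W(\Delta u)^2\preceq(\Delta(u^k))^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Lemma~\ref{l:positive} gives $\eta\pm H\in\NN$, and
\[
2(\eta L\pm HK)=(\eta+H)(L\pm K)+(\eta-H)(L\mp K).
\]
(ii): The two kernels to be checked are
$W\big(\Delta(\eta^{1/2}u\pm\eta^{-1/2}v)\big)^2$.

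(iii): The difference is $4(u_+\bar u_-+u_-\bar u_+)\in\NN$.

(iv): Square the identity $\Delta(u^k)=\Delta u\sum_{i+j=k-1}u^i\bar u^j$.
\end{proof}

\begin{lemma}[from local to global]\label{l:global}
Let $S\subseteq\RR^n$ be compact, and let $K$ be a finite sum of products
$a(x)b(y)$ of continuous functions on $S$. Suppose that $K(x,y)>0$ for
$x\neq y$, and that every point of $S$ has a neighbourhood $U$ in $S$ with
$K\in\CC(U)$. Then $K\in\CC(S)$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that every subset of $S$ of diameter at most $3\delta$
lies in one of these neighbourhoods. Partition $S$ into finitely many sets
$S_i$ of diameter at most $\delta$. If $S_i$ and $S_j$ are at distance at most
$\delta$, then $K\in\CC(S_i\cup S_j)$. Otherwise $K$ has a positive infimum on
$S_i\times S_j$ by compactness, and Lemma~\ref{l:positive} applies. In both
cases, $K$ has a factorization \eqref{e:fact} on $S_i\times S_j$ with matrices
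of size at most two. Extend the factors by zero outside $S_i$ and $S_j$,
respectively, and sum over all pairs $(i,j)$.
\end{proof}

\section{Tame functions}\label{s:tame}

\subsection{Definition and basic properties}

As in the smooth theory \cite{HN,Sch25}, we want a positive definite Hessian to
absorb a Taylor remainder. The following definition isolates what is needed.

\begin{definition}[negligible kernel and tame function]
A kernel $K$, defined near $x_0\in\RR^n$, is \emph{negligible} at $x_0$ if for
every $\eta>0$ there is a neighbourhood of $x_0$ on which
$|K|\preceq\eta\|\Delta x\|^2$. We write $K\equiv L$ if $K-L$ is negligible. A
function $f$ is \emph{tame} at $x_0$ if it is $C^1$ near $x_0$ and
\begin{equation}
D_f\equiv Q(\Delta x)
\end{equation}
for some quadratic form $Q$. A map is tame if its components are.
\end{definition}

The form $Q$ is determined by
\begin{equation}\label{e:Q}
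Q(v)=\lim_{\tau\to0}\tau^{-2}D_f(x_0+\tau v,x_0).
\end{equation}
Every positive semidefinite quadratic form in $\Delta x$ belongs to $\CC$.
Hence a tame function satisfies $D_f\lesssim\|\Delta x\|^2$ near $x_0$, and
\begin{equation}\label{e:pd}
Q\text{ is positive definite}\quad\Rightarrow\quad
D_f\in\CC(U)\text{ for some neighbourhood $U$ of $x_0$}.
\end{equation}
Negligible kernels form a vector space, which is stable under multiplication by
$\BB$ by Lemma~\ref{l:rules}(i). If $K\lesssim L$ and $L$ is negligible, then
so is $K$. Lemma~\ref{l:rules}(i) also lets us freeze coefficients: if $H$ is a
finite sum of products $a(x)b(y)$ of functions continuous at $x_0$, then
\begin{equation}\label{e:freeze}
K\lesssim\|\Delta x\|^2\text{ near }x_0\quad\Rightarrow\quad
HK\equiv H(x_0,x_0)K.
\end{equation}

\begin{lemma}[operations on tame functions]\label{l:tame}\
\begin{enumerate}
\item The functions tame at $x_0$ form an algebra that contains the
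polynomials.
\item If the map $h$ is tame at $x_0$ and $g$ is tame at $h(x_0)$, then
$g\circ h$ is tame at $x_0$.
\item If $h\colon\RR^n\to\RR^n$ is polynomial and $h'(x_0)$ is invertible,
then the local inverse of $h$ is tame at $h(x_0)$.
\item If $f$ is tame at every point of a compact set $S$, then
$D_f\lesssim\|\Delta x\|^2$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ and $g$ be tame at $x_0$, and put
$\ell_f=\scal{\nabla f(y)}{\Delta x}$, so that $\Delta f=\ell_f+D_f$. The
kernels $\ell_f$ and $\Delta g$ vanish at $(x_0,x_0)$. Thus \eqref{e:freeze}
gives
\begin{equation}\label{e:product}
\Delta f\,\Delta g=\ell_f\ell_g+\ell_fD_g+(\Delta g)D_f
\equiv\scal{\nabla f(x_0)}{\Delta x}\scal{\nabla g(x_0)}{\Delta x}.
\end{equation}

(i): Affine functions and linear combinations of tame functions are tame. For
products, apply \eqref{e:freeze} and \eqref{e:product} to
$D_{fg}=\bar fD_g+\bar gD_f+\Delta f\,\Delta g$.

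(ii): We have
\[
D_{g\circ h}(x,y)=D_g\big(h(x),h(y)\big)
+\sum_i(\partial_ig)\big(h(y)\big)D_{h_i}(x,y).
\]
By \eqref{e:freeze}, the sum is equivalent to a quadratic form in $\Delta x$.
By \eqref{e:product}, $\|\Delta h\|^2\lesssim\|\Delta x\|^2$ near $x_0$. Hence
the first term is equivalent to a quadratic form in $\Delta h$, and therefore,
by \eqref{e:product}, to one in $\Delta x$.

(iii): By \eqref{e:product}, $Q(\Delta h)\equiv Q(h'(x_0)\Delta x)$ for every
quadratic form $Q$. So every quadratic form in $\Delta x$ is equivalent to one
in $\Delta h$. Taking $Q=\|\cdot\|^2$, we also find
$\|\Delta x\|^2\lesssim\|\Delta h\|^2$ near $x_0$. Thus negligible kernels stay
negligible in the coordinates $h$. It remains to apply \eqref{e:freeze} to the
vector identity
\[
D_{h^{-1}}\big(h(x),h(y)\big)=-h'(y)^{-1}D_h(x,y).
\]

(iv): By compactness, there is one constant $\gamma$ such that
$|D_f|\preceq\gamma\|\Delta x\|^2$ near each point of $S$. Since $D_f$ is
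bounded on $S\times S$, we can enlarge $\gamma$ so that both kernels
$\gamma\|\Delta x\|^2\pm D_f$ are positive off the diagonal. Now use
Lemma~\ref{l:global}.
\end{proof}

\subsection{Removing a weighted homogeneous singularity}

The next result takes us beyond smooth functions.

\begin{proposition}[removable singularity]\label{p:removal}
Let $m$, $N$, and $w_1,\ldots,w_n$ be positive integers such that
\begin{equation}
w_i\leq m\ \text{ for all $i$},\qquad N\geq2m+1.
\end{equation}
Suppose that $\Psi\colon\RR^n\to\RR$ satisfies
\begin{equation}\label{e:homog}
\Psi(\lambda^{w_1}x_1,\ldots,\lambda^{w_n}x_n)=\lambda^N\Psi(x)
\quad\text{for all $\lambda\geq0$ and $x\in\RR^n$},
\end{equation}
and that $\Psi$ is tame at every $x\neq0$. Then $\Psi$ is tame at $0$, and
$D_\Psi$ is negligible there.
\end{proposition}

\begin{proof}
Set
\[
\gamma_i=|x_i|^{1/w_i},\qquad
\lambda=\Big(\sum_i\gamma_i^m\Big)^{1/m},\qquad S=\{x\mid\lambda(x)=1\}.
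\]
The set $S$ is compact and does not contain $0$. Define
$\xi\colon\RR^n\to S$ by $x_i=\lambda^{w_i}\xi_i$, choosing $\xi(0)$
arbitrarily. Off the origin, $\Psi_i=\partial_i\Psi$ satisfies
$\Psi_i(x)=\lambda^{N-w_i}\Psi_i(\xi)$. Hence $\Psi$ and $\nabla\Psi$ tend to
zero at the origin. So $\Psi$ is $C^1$ on $\RR^n$, and this formula holds
everywhere. We work on $\{\lambda\leq1\}$; ``negligible'' refers to the origin.

\emph{Step 1: the radial variable.}
By Lemma~\ref{l:rules}(iii),
$(\Delta(\gamma_i^{w_i}))^2\preceq(\Delta x_i)^2$. A monomial of degree $2m-2$
in $\gamma_i,\bar\gamma_i$ is the product of one of degree $2w_i-2$ and a
member of $\BB$. So Lemma~\ref{l:rules}(i) and (iv) give
$(\Delta(\gamma_i^m))^2\lesssim\|\Delta x\|^2$. By Lemma~\ref{l:rules}(ii), it
follows that $(\Delta(\lambda^m))^2\lesssim\|\Delta x\|^2$. Using
Lemma~\ref{l:rules}(iv) again, we get
$W(\Delta\lambda)^2\lesssim\|\Delta x\|^2$ for all monomials $W$ of degree
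$2m-2$ in $\lambda,\bar\lambda$. Since $\lambda$ is continuous and
$\lambda(0)=0$, \eqref{e:freeze} shows that
\begin{equation}\label{e:radial}
W(\Delta\lambda)^2\equiv0\quad\text{for all monomials $W$ in
$\lambda,\bar\lambda$ of degree at least $2m-1$.}
\end{equation}

\emph{Step 2: the angular variables.}
We have the identity
\begin{equation}\label{e:angle}
\lambda^{w_i}\Delta\xi_i=\Delta x_i-\bar\xi_i\,\Delta(\lambda^{w_i}).
\end{equation}
With $W=\lambda^{N-2w_i}\in\NN$, it yields
\[
\lambda^N(\Delta\xi_i)^2
=W(\Delta x_i)^2-2\bar\xi_iW\Delta x_i\,\Delta(\lambda^{w_i})
+\bar\xi_i^{\,2}\,W\big(\Delta(\lambda^{w_i})\big)^2.
\]
The kernel $W(\Delta x_i)^2$ is negligible because $N>2w_i$. The kernel
$W(\Delta(\lambda^{w_i}))^2$ is $(\Delta\lambda)^2$ times a form of degree
$N-2\geq2m-1$, so it is negligible by \eqref{e:radial}.
Lemma~\ref{l:rules}(ii) then handles the mixed term. As $\xi_i$ is bounded, we
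obtain
\begin{equation}\label{e:angular}
\lambda^N\|\Delta\xi\|^2\equiv0.
\end{equation}

\emph{Step 3: the Bregman kernel.}
By homogeneity,
\[
D_\Psi(x,y)=\lambda^N\Psi(\xi)-\bar\lambda^N\Psi(\bar\xi)
-\sum_i\bar\lambda^{N-w_i}\Psi_i(\bar\xi)\Delta x_i.
\]
Insert
$\Psi(\xi)=\Psi(\bar\xi)+\sum_i\Psi_i(\bar\xi)\Delta\xi_i+D_\Psi(\xi,\bar\xi)$.
Then use \eqref{e:angle} and Euler's identity
$N\Psi(\bar\xi)=\sum_iw_i\bar\xi_i\Psi_i(\bar\xi)$. The result is
\begin{subequations}
\begin{align}
D_\Psi(x,y)&=\lambda^ND_\Psi(\xi,\bar\xi)\label{e:Ta}\\
&\quad+\sum_i\Psi_i(\bar\xi)\,\Delta(\lambda^{N-w_i})\,\Delta x_i\label{e:Tb}\\
&\quad+\sum_i\bar\xi_i\Psi_i(\bar\xi)
\Big[\tfrac{w_i}{N}\Delta(\lambda^N)-\lambda^{N-w_i}\Delta(\lambda^{w_i})\Big].
\label{e:Tc}
\end{align}
\end{subequations}
The coefficients $\Psi_i(\bar\xi)$ and $\bar\xi_i\Psi_i(\bar\xi)$ belong to
$\BB$. We treat the three lines in turn.

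\eqref{e:Ta}: Lemma~\ref{l:tame}(iv), applied on $S$, gives
$\lambda^ND_\Psi(\xi,\bar\xi)\lesssim\lambda^N\|\Delta\xi\|^2$. This is
negligible by \eqref{e:angular}.

\eqref{e:Tb}: Since $N-w_i\geq m+1$, the kernel
$(\Delta(\lambda^{N-w_i}))^2$ is negligible by \eqref{e:radial}. For every
$\eta>0$,
\[
|2\Delta(\lambda^{N-w_i})\Delta x_i|
\preceq\eta(\Delta x_i)^2+\eta^{-1}\big(\Delta(\lambda^{N-w_i})\big)^2
\preceq2\eta\|\Delta x\|^2
\]
on a sufficiently small neighbourhood of $0$.

\eqref{e:Tc}: The bracket is a form of degree $N$ in $\lambda,\bar\lambda$. It
vanishes at $\bar\lambda=\lambda$, and so does its derivative with respect to
$\bar\lambda$. Hence it is $(\Delta\lambda)^2$ times a form of degree $N-2$,
and \eqref{e:radial} applies.
\end{proof}

\section{Second-order cone representations}\label{s:upper}

\subsection{Integrals of truncated powers}

A cluster of $m$ roots of diameter $\lambda$ contributes a singular term of
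order $\lambda^{mq+1}$ to $\int p_+^q$. The condition $N\geq2m+1$ of
Proposition~\ref{p:removal} therefore corresponds to $q\geq2$.

\begin{theorem}[truncated powers are tame]\label{t:tame}
Let $q\geq2$ be an integer, let $a<b$, and let $g\in\RR[t]$. Then
\begin{equation}
F\colon\PP_d\to\RR\colon p\mapsto\int_a^b g\,p_+^q\,dt
\end{equation}
is tame at every $p_0\neq0$.
\end{theorem}

\begin{proof}
To a root of $p_0$ of multiplicity $m$, assign the \emph{order} $2m-1$ if it
lies in $\left]a,b\right[$, and the order $2m$ if it is $a$ or $b$. Let
$\omega$ be the largest order, with $\omega=0$ if $p_0$ has no root in $[a,b]$.
We use induction on $\omega$, simultaneously for all $d$, $a$, $b$, and $g$.

If $\omega=0$, then $F$ is a polynomial near $p_0$. Now let $\omega>0$. By
cutting $[a,b]$ at points that are not roots, we may assume that it contains
exactly one root, of multiplicity $m$ and order $\omega$. After a translation
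and possibly a reflection, this root is $0$, and either $a<0<b$ or $a=0<b$.

\emph{Step 1: separating the cluster.}
Write $p_0=t^me_0$, and let $\sigma\in\{\pm1\}$ be the sign of $e_0$ on
$[a,b]$. Consider the map $(P,e)\mapsto Pe$, where $P$ is monic of degree $m$
and $\deg e\leq d-m$. Its derivative at $(t^m,e_0)$ is
$(\dot P,\dot e)\mapsto e_0\dot P+t^m\dot e$. This is injective because
$e_0(0)\neq0$ and $\deg\dot P<m$, and both spaces have dimension $d+1$. By
Lemma~\ref{l:tame}(iii), each $p$ near $p_0$ factors as $p=Pe$, with $P$ and
$e$ tame functions of $p$ at $p_0$. On $[a,b]$, we have
$p_+^q=(\sigma e)^q(\sigma P)_+^q$.

We write $P(t)=P_c(t-z)$ and choose an interval $I$ as follows:

\begin{center}
\begin{tabular}{c|l|l|c}
Case & $z$ & $P_c(\tau)$ & $I$\\ \hline
$a<0<b$ & mean of the roots of $P$ &
$\tau^m+c_2\tau^{m-2}+\cdots+c_m$ & $\RR$\\
$a=0<b$ & $0$ & $\tau^m+c_1\tau^{m-1}+\cdots+c_m$ & $\left[0,+\infty\right[$
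\end{tabular}
\end{center}

Here complex roots are included. In both cases, $z$ and $c$ are polynomials in
the coefficients of $P$, and they vanish at $p_0$.

\emph{Step 2: the singular part.}
Let $\chi(\tau)$ be $1$ if $\sigma\tau^m>0$ and $0$ otherwise. For integers
$j\geq0$, define
\begin{equation}\label{e:Psi}
\Psi^{(j)}(c)=\int_I\tau^j
\Big[\big(\sigma P_c(\tau)\big)_+^q-\chi(\tau)\big(\sigma P_c(\tau)\big)^q\Big]
\,d\tau.
\end{equation}
Let $R(c)$ be the largest modulus of a root of $P_c$. For $|\tau|>R(c)$, the
numbers $P_c(\tau)$ and $\tau^m$ have the same sign, so the integrand vanishes.
Moreover, $R(c)\to0$ as $c\to0$. Expand
$g(t)(\sigma e(t))^q=\sum_jG_j(e,z)(t-z)^j$, a finite sum in which each $G_j$
is a polynomial. For $p$ near $p_0$, we obtain
\begin{equation}\label{e:split}
F(p)=\sum_jG_j(e,z)\Big(\Psi^{(j)}(c)
+\int_{a-z}^{b-z}\tau^j\chi(\tau)\big(\sigma P_c(\tau)\big)^q\,d\tau\Big).
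\end{equation}
Since $\chi$ is constant on each side of $0$, the last integral is a polynomial
in $(z,c)$. By Lemma~\ref{l:tame}, it suffices to show that every $\Psi^{(j)}$
is tame at $c=0$. If $m=1$ and $a<0$, then there are no variables $c_i$, and we
are done.

\emph{Step 3: the induction.}
Give $c_i$ the weight $i\leq m$. The substitution $\tau\mapsto\lambda\tau$ in
\eqref{e:Psi} shows that $\Psi^{(j)}$ satisfies \eqref{e:homog} with
\[
N=mq+j+1\geq2m+1.
\]
Now fix $c^*\neq0$ and $T>R(c^*)$. Near $c^*$, the function $\Psi^{(j)}$
differs by a polynomial from
\begin{equation}\label{e:lowerorder}
c\mapsto\int_{I\cap[-T,T]}\tau^j\big(\sigma P_c(\tau)\big)_+^q\,d\tau.
\end{equation}
The points $\pm T$ are not roots of $P_{c^*}$.

\emph{Case 1:} $a<0$. The roots of $P_{c^*}$ sum to zero, and
$P_{c^*}\neq\tau^m$. Hence no root has multiplicity $m$, and all orders are at
most $2m-3<\omega$.

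\emph{Case 2:} $a=0$. A root of $P_{c^*}$ at $0$ has order at most $2m-2$, and
a root in $\left]0,T\right[$ has order at most $2m-1$. Both are less than
$\omega=2m$.

In either case, the induction hypothesis and Lemma~\ref{l:tame}(ii) show that
\eqref{e:lowerorder} is tame at $c^*$. Hence $\Psi^{(j)}$ is tame off the
origin. By Proposition~\ref{p:removal}, it is tame at the origin.
\end{proof}

\subsection{The norms with integer exponent}

Let $\varphi$ be $C^1$ and piecewise polynomial, with finitely many breakpoints
$h_k$. Then $\varphi$ is a polynomial plus a linear combination of functions
$(h-h_k)_+^j$ with $j\geq2$. By Theorem~\ref{t:tame}, $V_\varphi$ is tame at
every $p_0$ other than the constants $h_k$. Such a $p_0$ takes the values $h_k$
at only finitely many points. So \eqref{e:Q} and dominated convergence identify
the quadratic form as
\begin{equation}\label{e:hess}
Q(v)=\tfrac12\int_0^1\varphi''\big(p_0(t)\big)v(t)^2\,dt.
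\end{equation}

\begin{theorem}[integer exponents]\label{t:integer}
Let $q\geq2$ be an integer, and let $\alpha,\beta>0$. Then $\nrm{\cdot}$ is SOC
representable on $\PP_d$ for every $d$.
\end{theorem}

\begin{proof}
Set $V=\nrm{\cdot}^q$ and $S=\{p\in\PP_d\mid V(p)=1\}$. At each point of the
compact set $S$, the function $V$ is tame and \eqref{e:hess} is positive
definite. Since $V$ is strictly convex, $D_V$ is positive off the diagonal.
Thus \eqref{e:pd} and Lemma~\ref{l:global} yield
\begin{equation}\label{e:sphere}
D_V\in\CC(S).
\end{equation}
By Euler's identity, $D_V(x,y)=q-\scal{\nabla V(y)}{x}$ for $x,y\in S$.
Lemma~\ref{l:gpt}(i) provides an SOC representable convex cone
$C\supseteq S\times\{1\}$ such that
\[
\scal{\nabla V(y)}{p}\leq q\tau\quad\text{for all $(p,\tau)\in C$ and $y\in S$.}
\]
The inclusion shows that $C$ contains the epigraph of the norm. Conversely,
let $(p,\tau)\in C$. If $p=0$, then $\tau\geq0$. Otherwise, the choice
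$y=p/\nrm{p}$ gives $\tau\geq\nrm{p}$. So $C$ is the epigraph.
\end{proof}

\begin{remark}[lack of smoothness]\label{r:nonsmooth}
For $|s|<1$, the function $V$ of the last proof satisfies
\[
(q+1)V(t-s)=\alpha(1-s)^{q+1}-\alpha s_-^{q+1}+\beta s_+^{q+1}.
\]
This is $C^{q+1}$ at $s=0$ only if $\beta=(-1)^q\alpha$. So, unless $q$ is even
and $\alpha=\beta$, the unit sphere is not $C^{q+1}$ in any degree $d\geq1$.
\end{remark}

\subsection{The area under a parabola}

Now let $q=1$ and $d=2$. The moment inequalities below are classical (see
\cite{KN}, and compare \cite[equation~(35)]{HH}). We include the short argument.

\begin{proposition}[exponent one, degree two]\label{p:parabola}
The function $A(p)=\int_0^1p_+\,dt$ is SOC representable on $\PP_2$.
\end{proposition}

\begin{proof}
Set $e=(1,\frac12,\frac13)$ and
\[
Y=\big\{(m_0,m_1,m_2)\;\big|\;
m_0\geq0,\ m_2\geq0,\ m_0m_2\geq m_1^2+\tfrac1{12}m_0^4\big\},
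\qquad Z=Y\cap(e-Y).
\]
The last inequality holds if and only if
$m_0m_2\geq m_1^2+\nu^2/12$ for some $\nu\geq m_0^2$. So $Z$ is SOC
representable, and by conic duality (see \cite[Corollary~1.9]{Sch21}), so is
its support function. We show that this support function is $A$.

Let $u\colon[0,1]\to[0,1]$ be measurable, with moments $m_j=\int_0^1t^ju\,dt$.
Comparison with the interval of length $m_0$ centred at $c$ gives
$\int(t-c)^2u\,dt\geq m_0^3/12$ for every $c$. Minimizing over $c$ shows that
$m\in Y$. The same applies to $1-u$, so $m\in Z$. Taking for $u$ the
characteristic function of $\{p>0\}$, we get $\sup_{m\in Z}\scal{p}{m}\geq A(p)$.

Conversely, let $m\in Z$. If $p=\rho^2-(t-c)^2$, where $\rho\geq0$ and
$c\pm\rho\in[0,1]$, then
\[
\scal{p}{m}\leq\rho^2m_0-\tfrac1{12}m_0^3\leq\tfrac43\rho^3=A(p).
\]
The same bound for $e-m$ gives $\scal{-p}{m}\leq A(p)-\int_0^1p\,dt=A(-p)$.
Hence $\scal{p}{m}\leq A(p)$ for every quadratic with both roots in $[0,1]$.

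An arbitrary $p\neq0$ factors as $p=vw$, where $\pm v$ is the product of
$t-s$ over the sign changes $s\in\left]0,1\right[$, and $w\geq0$ on $[0,1]$.
If $\deg v=2$, then $w$ is constant. If $\deg v=1$, then $w$ is a nonnegative
combination of $t$ and $1-t$. If $\deg v=0$, then $w$ is a nonnegative
combination of $t(1-t)$ and some $(t-c)^2$ with $c\in[0,1]$. So $p$ is a sum of
quadratics $p_j$, each having both roots in $[0,1]$ and the sign of $v$ almost
everywhere on $[0,1]$. Therefore $\scal{p}{m}\leq\sum_jA(p_j)=A(p)$.
\end{proof}

\subsection{Piecewise polynomial cross-sections}

\begin{theorem}[general cross-sections]\label{t:general}
Let $\varphi\colon\RR\to\RR$ be convex and piecewise polynomial, with finitely
many pieces, and suppose that the one-sided limits of $\varphi''$ are positive
everywhere. Let $\Omega\subseteq\PP_d$ be a bounded polyhedron. If $\varphi$ is
differentiable or $d\leq2$, then $V_\varphi+\iota_\Omega$ is SOC representable.
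\end{theorem}

\begin{proof}
\emph{Case 1:} $\varphi$ is differentiable. Set $V=V_\varphi$. We claim that
$D_V\in\CC$ near every $p_0\in\PP_d$. This follows from \eqref{e:hess} and
\eqref{e:pd}, unless $p_0$ is constant and equal to a breakpoint. In that
case, translate so that $p_0=0$. For $h$ near $0$, we can write
\[
\varphi(h)=a_0+a_1h+\big(\alpha h_+^2+\beta h_-^2\big)+\varepsilon h^2
+\sum_{j\geq3}\big(\alpha_jh_+^j+\beta_jh_-^j\big),
\]
with a finite sum and with $\alpha,\beta,\varepsilon>0$. The functions
$p\mapsto\int_0^1p_\pm^j\,dt$, for $j\geq3$, have negligible Bregman kernels
at $0$. This follows from Theorem~\ref{t:tame} and
Proposition~\ref{p:removal}, with $m=1$ and $N=j$. By \eqref{e:pd}, they are
absorbed by $\varepsilon\int_0^1p^2\,dt$.

It remains to consider $G=\|\cdot\|_{2,\alpha,\beta}^2$. Write $p=\lambda\xi$
with $\lambda\geq0$ and $G(\xi)=1$. Then
\[
D_G=(\Delta\lambda)^2+\lambda\bar\lambda\,D_G(\xi,\bar\xi),
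\]
which belongs to $\CC(\PP_d)$ by \eqref{e:sphere}. This proves the claim.

Since $V$ is strictly convex, Lemma~\ref{l:global} gives $D_V\in\CC(\Omega)$.
Apply Lemma~\ref{l:gpt}(i) with
\[
a(x)=\big(1,x,V(x)\big),\qquad
b(y)=\big(\scal{\nabla V(y)}{y}-V(y),\,-\nabla V(y),\,1\big).
\]
For $p\in\Omega$, the resulting cone $C$ contains $(1,p,V(p))$. Taking $y=p$
shows that $(1,p,\tau_0)\in C$ implies $\tau_0\geq V(p)$. So the epigraph
consists of the pairs $(p,\tau)$ with $p\in\Omega$ and $(1,p,\tau_0)\in C$ for
some $\tau_0\leq\tau$.

\emph{Case 2:} $d\leq2$. Let $\kappa_k\geq0$ be the jump of $\varphi'$ at
$h_k$. Case~1 applies to $\varphi(h)-\sum_k\kappa_k(h-h_k)_+$, and
Proposition~\ref{p:parabola} applies to each subtracted term.
\end{proof}

\section{Lower bounds}\label{s:lower}

\subsection{The kernel $(x-y)^{2k}$}

The following obstruction is related to those in \cite{Fawzi} and
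\cite{Averkov}. Its proof combines the tensor rank viewpoint of \cite{Sch21}
with a rescaling of factorizations in the spirit of \cite{BDP}.

\begin{lemma}[order of contact]\label{l:contact}
Let $J$ be an interval of positive length, and let $k\geq1$ be an integer.
Suppose that a uniformly bounded sequence of kernels on $J$, all of one type
$(M,s)$, converges pointwise to $(x-y)^{2k}$. Then $s\geq k+1$.
\end{lemma}

\begin{proof}
\emph{Step 1: passing to the limit.}
Let $\gamma$ bound the kernels, and consider one nonzero term $\tr(A(x)B(y))$
of one of them. Represent this term with matrices of least possible size. Then
the ranges of the $A(x)$ span the whole space, since otherwise we could
compress to their span. The same holds for the $B(y)$. Hence some finite sum of
the $B(y)$ is positive definite, and so the $A(x)$ are bounded. Their closed
convex hull is compact and contains a positive definite matrix.

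Let $A_*$ maximize the determinant on this hull. After a congruence of the
$A(x)$ and the inverse congruence of the $B(y)$, we may assume that $A_*$ is
the identity. The first-order condition gives $\tr A(x)\leq s$, while
$\tr B(y)=\tr(A_*B(y))\leq\gamma$. Pad all matrices with zeros to size $s$. All
factors now lie in a fixed compact set. By Tychonoff's theorem, the
factorizations have a cluster point for pointwise convergence. Thus
$(x-y)^{2k}$ has type $(M,s)$.

\emph{Step 2: choosing analytic factors.}
Write $(x-y)^{2k}=\scal{\mathbf A(x)}{\mathbf B(y)}$, with $M$-tuples of
positive semidefinite matrices. Let $L$ be the span of the $\mathbf A(x)$. Then
$\pi(\mathbf A)=\scal{\mathbf A}{\mathbf B(\cdot)}$ defines a linear map
$\pi\colon L\to\PP_{2k}$. Among positive semidefinite tuples, consider the
conditions
\[
\mathbf A\in L\text{ and }\pi(\mathbf A)=(x-\cdot)^{2k};\qquad
\scal{\mathbf A'}{\mathbf B}=\pi(\mathbf A')(y)\text{ for all }\mathbf A'\in L.
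\]
They are semialgebraic in $(x,\mathbf A)$ and in $(y,\mathbf B)$, and they are
solvable for all $x,y\in J$. Any solutions again give a factorization. By
semialgebraic choice, we may take the factors to be semialgebraic. Their
positive semidefinite square roots are then semialgebraic too, and hence
analytic on a common open subinterval $J'$.

\emph{Step 3: counting the rank.}
Since $\tr(AB)$ is the sum of the squared entries of $A^{1/2}B^{1/2}$, we have
on $J'\times J'$
\[
(x-y)^{2k}=\sum_lg_l(x,y)^2,\qquad g_l(x,y)=\sum_{i=1}^sa_{li}(x)b_{li}(y),
\]
with analytic $a_{li}$ and $b_{li}$. The bound $|g_l|\leq|x-y|^k$ implies that
$g_l=(x-y)^kh_l$ with $h_l$ analytic, and $\sum_lh_l^2=1$. Fix $x_0\in J'$, and
choose $l$ with $h_l(x_0,x_0)\neq0$. The matrix
\[
\big(\partial_x^i\partial_y^jg_l(x_0,x_0)\big)_{0\leq i,j\leq k}
\]
has rank at most $s$. Its entries vanish for $i+j<k$ and are nonzero for
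$i+j=k$. So its rank is $k+1$.
\end{proof}

\subsection{Kinks and unequal weights}

\begin{theorem}[a kink forces large matrices]\label{t:kink}
Let $\varphi\colon\RR\to\RR$ be convex and not differentiable at $h_0$. Let
$\Omega\subseteq\PP_d$ be a convex neighbourhood of the constant polynomial
$h_0$. If $V_\varphi+\iota_\Omega$ has a lift of type $(M,s)$, then
\begin{equation}
s\geq\lceil d/2\rceil+1.
\end{equation}
In particular, $V_\varphi+\iota_\Omega$ is not SOC representable when $d\geq3$.
\end{theorem}

\begin{proof}
After a translation and the subtraction of an affine function, we have $h_0=0$,
$\varphi(h)\geq\kappa|h|$, and $\varphi(h)=\kappa|h|+o(h)$ as $h\to0$, for some
$\kappa>0$. Set $k=\lceil d/2\rceil$. For $x\in[0,1]$, let
$p_x=(t-x)^{2k-1}\in\PP_d$. For small $\varepsilon>0$, all the
$\varepsilon p_x$ lie in $\Omega$. For $y\in[0,1]$, the inequality
$\tau\geq\kappa\int_0^1p(t)\sgn(t-y)\,dt$ is valid on the epigraph. By
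Lemma~\ref{l:gpt}(ii), the kernel
\[
\varepsilon^{-1}V_\varphi(\varepsilon p_x)-\kappa\int_0^1p_x(t)\sgn(t-y)\,dt
\]
has type $(M+1,s)$. As $\varepsilon\to0$, it converges uniformly to
\[
2\kappa\Big|\int_x^y|t-x|^{2k-1}\,dt\Big|=\frac{\kappa}{k}(x-y)^{2k}.
\]
Now apply Lemma~\ref{l:contact}.
\end{proof}

For the $L^1$ norm, the nonnegative polynomials give a face of the epigraph,
and \cite[Corollary~3]{Averkov} then yields $s\geq\lfloor d/2\rfloor+1$.
Theorem~\ref{t:kink} gains one in odd degree, which decides the cubic case.

We next show that the lifts of Theorem~\ref{t:integer} cannot all be given by a
formula of fixed size in which the weights appear as parameters.

\begin{theorem}[no uniform size]\label{t:size}
Fix integers $q\geq2$ and $d\geq4$. The least $M$ for which $\nrm{\cdot}$ has a
lift of type $(M,2)$ on $\PP_d$ tends to infinity as $\alpha/\beta\to\infty$.
\end{theorem}

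\begin{proof}
By scaling, we may take $\alpha=1$. Suppose that one $M$ works along a sequence
$\beta\to0$. Set $\varepsilon=\sqrt\beta$, which we may assume is at most
$\frac12$. For $x\in[0,\frac12]$, let $p_x=-(t-x)^4$. For $y\in[0,\frac12]$,
H\"older's inequality shows that
$\varepsilon^{-1/q}\tau\geq\varepsilon^{-1}\int_y^{y+\varepsilon}p\,dt$ is valid
on the epigraph. Hence
\[
\varepsilon^{-1/q}\|p_x\|_{q,1,\beta}
+\varepsilon^{-1}\int_y^{y+\varepsilon}(t-x)^4\,dt
\]
has type $(M+1,2)$. Its first term is at most $\beta^{1/(2q)}$, so it converges
uniformly to $(x-y)^4$. This contradicts Lemma~\ref{l:contact}.
\end{proof}

\subsection{Noninteger exponents}

By the Tarski--Seidenberg theorem, a function with a lift is semialgebraic.

\begin{proposition}[transcendence]\label{p:trans}
Suppose that $q$ is irrational, or that $q$ is not an integer and $d\geq2$.
Then $\nrm{\cdot}$ is not semialgebraic on $\PP_d$, and so it has no lift of
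any type.
\end{proposition}

\begin{proof}
Assume that the norm is semialgebraic.

\emph{Case 1:} $q$ is irrational. As $s\to0^+$,
\[
\nrm{t+s}=\Big(\tfrac{\alpha}{q+1}\big((1+s)^{q+1}-s^{q+1}\big)\Big)^{1/q}
=g(s)-cs^{q+1}+o(s^{q+1}),
\]
where $g$ is analytic at $0$ and $c>0$. Subtracting a Taylor polynomial of $g$
leaves a semialgebraic function asymptotic to $-cs^{q+1}$. This is impossible,
because a Puiseux expansion has rational exponents.

\emph{Case 2:} $q$ is rational but not an integer, and $d\geq2$. For $x>0$, set
$\Phi(x)=\int_0^xv^q(1+v)^q\,dv$. Since
\[
\nrm{t(t+s)}^q=\alpha s^{2q+1}\Phi(1/s)\quad\text{for }s>0,
\]
the function $R(x)=\Phi(x)/(x(1+x))^{q+1}$ is algebraic over $\mathbb{C}(x)$.
It satisfies
\begin{equation}\label{e:ode}
x(1+x)R'+(q+1)(1+2x)R=1.
\end{equation}
We use the classical averaging argument of Abel and Liouville. All algebraic
conjugates of $R$ satisfy \eqref{e:ode}, so their mean is a rational solution
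$R_0$. It has no pole outside $\{0,-1\}$, since the term containing $R_0'$
could not be cancelled. A pole of order $k$ at $0$ or $-1$ would require
$k=q+1$, which is not an integer. So $R_0$ is a nonzero polynomial. The left
side of \eqref{e:ode} then has degree $1+\deg R_0$, a contradiction.
\end{proof}

\section{The classification and road design}\label{s:summary}

\subsection{All exponents and all degrees}

\begin{theorem}[classification]\label{t:main}
Let $1\leq q<\infty$, let $\alpha,\beta>0$, and let $d\geq1$. The following
table states whether $\nrm{\cdot}$ is SOC representable on $\PP_d$.

\begin{center}
\begin{tabular}{l|c|c|c}
{\rm Exponent} & $d=1$ & $d=2$ & $d\geq3$\\ \hline
$q=1$ & {\rm yes} & {\rm yes} & {\rm no}\\ \hline
$q\in\{2,3,4,\ldots\}$ & {\rm yes} & {\rm yes} & {\rm yes}\\ \hline
{\rm $q$ rational, not an integer} & {\rm yes} & {\rm no} & {\rm no}\\ \hline
{\rm $q$ irrational} & {\rm no} & {\rm no} & {\rm no}
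\end{tabular}
\end{center}

For $q=1$, every lift contains a matrix inequality of size at least
$\lceil d/2\rceil+1$. In the negative cases of the last two rows, there is no
lift of any type.
\end{theorem}

\begin{proof}
For $q=1$, we have $\alpha h_++\beta h_-=(\alpha+\beta)h_+-\beta h$, so
Proposition~\ref{p:parabola} and Theorem~\ref{t:kink} apply. The second row is
Theorem~\ref{t:integer}. The negative entries of the last two rows are
Proposition~\ref{p:trans}.

Finally, let $d=1$ and let $q$ be rational. Set
$G(h)=(\alpha h_+^{q+1}-\beta h_-^{q+1})/(q+1)$. For nonconstant $p$,
\[
\nrm{p}^q=\frac{G(p(1))-G(p(0))}{p(1)-p(0)}.
\]
So the unit ball is a compact convex semialgebraic subset of $\RR^2$. It is SOC
representable by \cite[Theorem~0.1]{Sch21}. The epigraph is the cone over this
ball, and taking conic hulls preserves SOC representability
\cite[Proposition~1.6]{Sch21}.
\end{proof}

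\subsection{Roads with side slopes}

\begin{corollary}[exact earth volume]\label{c:road}
Let $\varphi$ be given by \eqref{e:trapezoid}, with $w\geq0$ and
$\alpha,\beta>0$. Then $V_\varphi$ is SOC representable on $\PP_d$ if and only
if $w=0$ or $d\leq2$.
\end{corollary}

\begin{proof}
We have $V_\varphi=w\|\cdot\|_{1,1,1}+\|\cdot\|_{2,\alpha,\beta}^2$. Use
Theorem~\ref{t:main} for sufficiency and Theorem~\ref{t:kink} for necessity.
\end{proof}

Suppose that road and ground are splines of degree at most two over fixed
common stations. The total volume is then a positive combination of functions
$V_\varphi$, composed with affine maps of the road's coefficients. Bounds on the
first and second derivatives of the pieces, and interpolation conditions, are
finitely many linear constraints. So the minimization of the exact volume, with
parabolic vertical curves and unequal side slopes, is a finite second-order
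cone program.

\subsection{Conclusion}

We have established the following:
\begin{itemize}
\item For the area, the SOC representability behind \eqref{e:dual} extends from
linear to parabolic pieces, and no further.
\item For convex piecewise polynomial cross-sections with positive one-sided
second derivatives, on bounded polyhedra, a kink is the only obstruction
(Theorems~\ref{t:general} and~\ref{t:kink}).
\item Every integer exponent $q\geq2$ admits an exact SOC representation, in
every degree and for all positive weights.
\end{itemize}
The proof of Theorem~\ref{t:integer} gives no useful bound on the number of
cones, and we do not claim that the resulting programs are practical. By
Theorem~\ref{t:size}, any bound must depend on $\alpha/\beta$ when $d\geq4$. We
do not know whether the ordinary $L^3$ norm has an SOC representation whose
size is polynomial in $d$.

\begin{thebibliography}{99}
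\setlength{\itemsep}{0pt}

\bibitem{Averkov} G.~Averkov, Optimal size of linear matrix inequalities in
semidefinite approaches to polynomial optimization,
\emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 128--151.

\bibitem{BKP} H.H.~Bauschke, V.R.~Koch, and H.M.~Phan, Stadium norm and
Douglas--Rachford splitting: a new approach to road design optimization,
\emph{Oper. Res.} 64 (2016), 201--218; arXiv:1409.8244.

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski,
\emph{Lectures on Modern Convex Optimization}, SIAM, 2001.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy,
\emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta, On the existence of 0/1
polytopes with high semidefinite extension complexity,
\emph{Math. Program.} 153 (2015), 179--199.

\bibitem{Fawzi} H.~Fawzi, On representing the positive semidefinite cone using
the second-order cone, \emph{Math. Program.} 175 (2019), 109--118.

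\bibitem{FL} S.~Foucart and J.B.~Lasserre, Computation of Chebyshev
polynomials for union of intervals, arXiv:1903.04335.

\bibitem{GPT} J.~Gouveia, P.A.~Parrilo, and R.R.~Thomas, Lifts of convex sets
and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.

\bibitem{HH} S.~Haddad and A.~Halder, The curious case of integrator reach
sets, Part~I: basic theory, arXiv:2102.11423.

\bibitem{HN} J.W.~Helton and J.~Nie, Sufficient and necessary conditions for
semidefinite representability of convex hulls and sets,
\emph{SIAM J. Optim.} 20 (2009), 759--791.

\bibitem{KN} M.G.~Krein and A.A.~Nudel'man, \emph{The Markov Moment Problem and
Extremal Problems}, American Mathematical Society, 1977.

\bibitem{SHL} S.~Sadhukhan, W.~Hare, and Y.~Lucet, A unified vertical alignment
and earthwork model in road design with a new convex optimization model for
road networks, arXiv:2508.15953.

\bibitem{Sch18} C.~Scheiderer, Spectrahedral shadows,
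\emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{Sch21} C.~Scheiderer, Second-order cone representation for convex sets
in the plane, \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 114--139;
arXiv:2004.04196.

\bibitem{Sch25} C.~Scheiderer, Smooth hyperbolicity cones are second-order cone
representable, preprint, 2025.

\end{thebibliography}

\end{document}
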